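\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Wbar}{\overline{W}}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{\Large \bf Paying regret to beat the price of anarchy: the exact trade-off in valid utility games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In valid utility games with a non-decreasing submodular objective, Nash equilibria and no-regret learning guarantee half of the optimum, and this is tight. We ask what can be gained if each agent accepts losing a fraction $\eta$ of its best utility in hindsight. For $n$ agents with at most $m$ actions each, we determine the best guarantee on the expected time-averaged objective that can be learned from utilities in time subexponential in $n$. It is an explicit function $\rho_m(\eta)$, which equals $\frac12+\frac12\sqrt{\eta/(m-1)}+O(\eta)$ for small $\eta$ and reaches its final value $m/(2m-1)$ at some $\eta\le 1/9$. Agents who observe only their own realized payoffs attain it, up to any additive error, in polynomially many rounds. Exceeding it takes exponentially many utility queries, even for a central planner. We also show that the best $\eta$-approximate mixed equilibrium has worst-case value exactly $(1+\sqrt\eta)/2$. Finally, for marginal contribution utilities we give a memoryless approximate best response rule with the same leading-order gain as $\rho_m$, for any number of agents and after linearly many updates.
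\end{abstract}

\section{INTRODUCTION}

Sensor coverage, task allocation and facility location all ask a group of agents to maximize a submodular objective. In the game theoretic approach, each agent receives a local utility and adapts its action to that utility alone (see \cite{marden}). The standard model is the \textit{valid utility game} of \cite{vetta}, which covers marginal contribution utilities and many other ways of sharing the objective. Every Nash equilibrium (NE) of such a game attains half of the optimum, as does no-regret learning \cite{blum,roughgarden}. This \textit{price of anarchy} (PoA) of $\frac12$ is tight.

Seaton and Brown \cite{seaton} observed that the equilibria near this bound are fragile, since the agents in them are almost indifferent to switching to their optimal actions. Singh and Brown \cite{abra,tnbr} proposed to exploit this by letting agents play slightly inferior responses. For two agents with marginal contribution utilities, every absorbing state of their Approximate Best Response Algorithm (ABRA) has value above $\frac12+\beta$, where $\beta$ is the noise level \cite{abra}. Its recurrent classes, however, may contain profiles of value below $\frac12$. The gain in the expected objective is supported there by simulation, and the case of $n$ agents is left open. The underlying question is whether fragility can be turned into a guarantee: \textit{if agents give up a little of their own utility, how much does the system gain in a reasonable amount of time?}

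In this work we answer this question for the class of valid utility games. Suppose that each agent has $m\ge2$ actions and must earn, on average, a fraction $1-\eta$ of what its best fixed action would have earned. The usual analysis of such approximate regret (see \cite{foster}) gives the guarantee $(1-\eta)/(2-\eta)$, which is below $\frac12$. We show that the best guarantee obtainable from utilities in subexponential time is
\begin{equation}\label{eq_rho}
\rho_m(\eta)=\frac{1-\eta}{1-\eta+\big(1-\sqrt{\eta/(m-1)}\big)^2}
\end{equation}
for $\eta$ up to the threshold
\begin{equation}\label{eq_etam}
\eta_m:=\frac{m-1}{(m+\sqrt{m-1})^2}\le\frac19,
\end{equation}
and $\rho_m(\eta)=m/(2m-1)$ for larger $\eta$. The gain over the PoA is of order $\sqrt\eta$, so a small sacrifice is repaid many times over. With two actions, a tolerance of $1\%$ raises the guarantee from $0.50$ to $0.55$.

The bound is attained by agents who do not communicate and see only their realized payoffs (Theorem~\ref{thm_up}). It cannot be exceeded by a planner who makes subexponentially many queries to all the utilities (Theorem~\ref{thm_low}). We also find the exact value of the best approximate equilibrium, which is strictly larger when $m\ge3$ and $\eta>0$ (Theorem~\ref{thm_exist}). Lastly, we return to the setting of ABRA and give a memoryless rule that obtains the square-root gain for $n$ agents (Theorem~\ref{thm_memoryless}).

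Earlier ways around the PoA are of a different kind. Log-linear learning and related rules select optimal profiles in the limit of vanishing noise \cite{logit,pao}, but may need exponential time. The dynamics of \cite{lastiterate,interplay} either come close to an NE or beat the smoothness bound, which gives no worst-case gain when an NE attains that bound. Approximate equilibria were shown to improve the price of stability of congestion games in \cite{cks}. When an objective may be queried only at the bases of a general matroid, $\frac12$ is optimal \cite{origin}, so some restriction such as bounded $m$ is to be expected.

The constant $m/(2m-1)$ is known from randomized greedy algorithms for submodular welfare \cite{ds} and monotone $m$-submodular maximization \cite{ity}, and is optimal for the latter problem \cite{chen}. Soma \cite{soma} obtained it online using Blackwell approachability \cite{blackwell}. We borrow from these works the inequality behind the endpoint of \eqref{eq_rho}, and the idea of enforcing it by approachability. Their algorithms build a solution sequentially from values of the objective at partial solutions, and place no constraint on any agent's regret. To our knowledge, the trade-off \eqref{eq_rho} and the matching hard games are new.

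\section{Model}

Agent $i\in[n]$ has an action set $\A_i$, whose elements are labelled $1,\dots,m$. An agent with fewer actions lists some of them repeatedly. We regard the sets $\A_i$ as disjoint. The objective $W$ is defined on subsets of $\bigcup_i\A_i$, and is submodular and non-decreasing with $W(\varnothing)=0$. Actions that are sets of resources are covered by evaluating the objective on their union.

A \textit{profile} contains one action of each agent, and a \textit{partial profile} contains at most one. We fix an optimal profile $o$ and scale so that $W(o)=1$. The utilities form a \textit{valid utility game} if, at every partial profile $a$, the participating agents satisfy
\begin{equation}\label{eq_valid}
U_i(a)\ge W(a)-W(a_{-i}),\qquad \sum_i U_i(a)\le W(a).
\end{equation}
In particular, utilities lie in $[0,1]$. \textit{Marginal contribution} utilities are the case of equality in the first condition. Our algorithms use utilities only at full profiles.

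For a sequence of profiles $a(1),\dots,a(T)$, let
\[
\Wbar:=\frac1T\sum_{t=1}^T\E\,W(a(t)).
\]
For a tolerance $\eta\in[0,1)$ and a map $\phi:[m]\to[m]$, the \textit{$\eta$-regret} $\Reg_i^\eta(\phi)$ of agent $i$ is
\[
\frac1T\sum_{t=1}^T\E\big[(1-\eta)U_i(\phi(a_i(t)),a_{-i}(t))-U_i(a(t))\big].
\]
Constant maps give external regret, and general maps give swap regret. We write $\Reg_i^\eta(1)$ for the regret against always playing the action labelled $1$.

For $0\le\eta\le\eta_m$, define
\begin{equation}\label{eq_zc}
z:=\sqrt{\frac{\eta}{m-1}},\qquad c_m(\eta):=\frac{(1-z)^2}{1-\eta},
\end{equation}
so that $\rho_m(\eta)=1/(1+c_m(\eta))$. With $c=c_m(\eta)$ and $j=\sqrt{m-1}$, we have $z\le1/(m+j)$ and
\begin{align*}
(1-\eta)(mc-m+1)&=(1-(m+j)z)(1-(m-j)z),\\
(1-\eta)(1-c)&=z(2-mz).
\end{align*}
Hence
\begin{equation}\label{eq_crange}
1-\tfrac1m\le c_m(\eta)\le1-z,
\end{equation}
with equality on the left at $\eta=\eta_m$. It also follows that $\rho_m(\eta)\ge\frac12+\frac z4$ and $\rho_m(\eta)=\frac12+\frac z2+O(\eta)$.

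\section{Algorithms}

We start from an inequality of \cite{vetta}. For any profile $a$, add the actions of $o$ to $a$ one at a time. Submodularity and \eqref{eq_valid} give
\begin{equation}\label{eq_vetta}
1\le W(a)+\sum_{i}\one[a_i\ne o_i]\,U_i(o_i,a_{-i}).
\end{equation}
The PoA bound drops the indicators, and our gain comes from keeping them. An agent does not know which action is $o_i$. It can nevertheless ensure, for every action $b$ at once, that little utility is attached to $b$ in the rounds in which $b$ is not played.

\subsection{Threshold response}

Let $\Delta$ be the set of probability vectors on $[m]$. Fix $\eta\in[0,\eta_m]$ and parameters $r\ge1$ and $c>0$ such that
\begin{equation}\label{eq_rc}
c\ge r-\tfrac1m,\qquad \sqrt r\le\sqrt{c(1-\eta)}+z.
\end{equation}
Let $u\in\mathbb{R}_+^m$ be a nonzero vector of utilities with largest entry $u^*$. Let $\tau$ be the smallest number satisfying
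\[
\tau\ge c(1-\eta)u^*\quad\text{and}\quad\sum_b(r-\tau/u_b)_+\le1,
\]
where terms with $u_b=0$ are zero. The \textit{$(r,c)$-threshold response} gives each action $b$ probability $(r-\tau/u_b)_+$, and adds any remaining probability to one best response. If $u=0$, it plays an arbitrary action.

\begin{lemma}\label{lem_static}
Under \eqref{eq_rc}, the threshold response $p$ satisfies, for all $b\in[m]$,
\begin{equation}\label{eq_static}
(1-\eta)u_b\le p\cdot u,\qquad (r-p_b)u_b\le c\;p\cdot u.
\end{equation}
\end{lemma}
\vspace{2mm}

The proof is in the Appendix. By \eqref{eq_crange}, the choice $r=1$, $c=c_m(\eta)$ satisfies \eqref{eq_rc}.

\subsection{Regret-tolerant learning}

In simultaneous play, an agent must choose $p$ before it knows $u$. We therefore enforce the inequalities on average. Let $\eta\le\eta_m$ and $c=c_m(\eta)$. Define one \textit{test} for each map $\phi$ and one for each action $b$:
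\begin{align*}
f_\phi(p,u)&:=(1-\eta)\sum_b p_bu_{\phi(b)}-p\cdot u,\\
g_b(p,u)&:=(1-p_b)u_b-c\;p\cdot u.
\end{align*}
The first kind measures regret. The second kind controls the sum in \eqref{eq_vetta}.

Under \textit{Regret-Tolerant Learning} (RTL), each agent keeps weights $\mu_\phi$ and $\lambda_b$ on its tests. They are initially equal and always have total $1$. With $\gamma:=\sqrt{\ln(2m)/(6T)}$, the agent does the following in each round.
\begin{enumerate}
\item Set $K=\sum_\phi\mu_\phi+c\sum_b\lambda_b$, and for $p\in\Delta$ define
\begin{align*}
\nu_b(p)&=\sum_\phi\mu_\phi\sum_{b':\phi(b')=b}p_{b'},\\
q_b(p)&=\frac{(1-\eta)\nu_b(p)+\lambda_b}{K+\lambda_b}.
\end{align*}
\item Find $p\in\Delta$ such that, for all $b$,
\begin{equation}\label{eq_fixed}
p_b=(1-\gamma m)q_b(p)+\frac{1-(1-\gamma m)\sum_{b'}q_{b'}(p)}{m}.
\end{equation}
\item Draw an action from $p$, independently of the other agents, and observe the payoff $\pi$. Set $\hat u_b=\pi/p_b$ for the action drawn and $\hat u_b=0$ for the others.
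\item Multiply each $\mu_\phi$ by $e^{\gamma f_\phi(p,\hat u)}$ and each $\lambda_b$ by $e^{\gamma g_b(p,\hat u)}$. Rescale the weights to total $1$.
\end{enumerate}

We show in the Appendix that the right side of \eqref{eq_fixed} is an affine map of $\Delta$ into itself. Step 2 thus computes a stationary distribution of an $m\times m$ stochastic matrix. Up to a common factor, $\mu_\phi$ is a product of $m$ terms indexed by the pairs $(b,\phi(b))$, so a round takes time polynomial in $m$. The estimate in step 3 is that of \cite{auer}, and the fixed point follows \cite{bm}.

\section{Main results}

\subsection{The achievable trade-off}

The first result bounds the regret and the objective under RTL. Its proof, like all the others, is in the Appendix.

\begin{theorem}\label{thm_up}
Let $\eta\in[0,1)$, $T\ge m^2\ln(2m)$ and $\xi_T:=5m\sqrt{\ln(2m)/T}$. If all agents in a valid utility game run RTL with tolerance $\min\{\eta,\eta_m\}$, then
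\[
\Reg_i^\eta(\phi)\le\xi_T\ \text{ for all } i,\phi,\qquad \Wbar\ge\rho_m(\eta)-n\xi_T.
\]
The regret bound for an agent holds however the other agents play.
\end{theorem}
\vspace{2mm}

Thus $O(n^2m^2\ln(2m)/\epsilon^2)$ rounds bring the objective within $\epsilon$ of $\rho_m(\eta)$. No potential function is needed, and the play need not converge.

The square root has a further consequence. Take $\eta=T^{-1/2}$, with $T$ large enough that $\eta\le\eta_m$. Ordinary swap regret is then at most $T^{-1/2}+\xi_T$, while
\[
\Wbar\ge\frac12+\frac{T^{-1/4}}{4\sqrt{m-1}}-n\xi_T.
\]
The right side exceeds $\frac12$ once $T$ is larger than a polynomial in $n$ and $m$. So agents with average regret of the usual order $T^{-1/2}$ can stay strictly above the PoA in every valid utility game.

\subsection{The trade-off cannot be improved}

A \textit{planner} is a randomized algorithm that adaptively queries partial profiles, and receives the utilities of all participating agents. It also selects the $T$ profiles that are played, each of which counts as a query. It has unlimited computation and memory, but no other access to $W$. A planner can simulate any learning rule based on utilities, including rules that use communication or temporary opting out.

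\begin{theorem}\label{thm_low}
For all $m\ge2$, $\eta\in[0,1)$ and $\epsilon>0$, there is $\kappa>0$ such that the following holds for all sufficiently large $n$. Suppose a planner makes at most $e^{\kappa n}$ queries and guarantees $\sum_i\Reg_i^\eta(1)\le\kappa$ in every valid utility game with $n$ agents and $m$ actions each. Then in some such game,
\[
\Wbar\le\rho_m(\eta)+\epsilon.
\]
For $\eta\ge\eta_m$, the assumption on regret is not needed.
\end{theorem}
\vspace{2mm}

Theorems~\ref{thm_up} and \ref{thm_low} identify $\rho_m$ as the exact trade-off. It is the same for isolated agents and for a planner. It is also the same whether we bound each agent's swap regret or only the total regret against one fixed action. The restriction to utility information matters, since direct access to $W$ at arbitrary sets permits $1-1/e$ when regret is unconstrained \cite{ccpv}.

\subsection{Approximate equilibria}

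Without a limit on time, the dependence on $m$ disappears. Call a profile of independent mixed strategies an \textit{$\eta$-NE} if each agent's expected utility is at least $1-\eta$ times that of its best response.

\begin{theorem}\label{thm_exist}
Let $\eta\in[0,1)$. Every finite valid utility game has an $\eta$-NE with expected objective at least $(1+\sqrt\eta)/2$. Conversely, for every $\epsilon>0$ there is a valid utility game with two actions per agent with the following property. Every distribution over profiles, correlated or not, under which all agents have non-positive external $\eta$-regret has expected objective at most $(1+\sqrt\eta)/2+\epsilon$.
\end{theorem}
\vspace{2mm}

For $m=2$ and $\eta\le\frac19$, this value equals $\rho_2(\eta)$, so learning is as good as the best approximate equilibrium in the worst case. For $m\ge3$ and $\eta>0$, it is strictly larger than $\rho_m(\eta)$. By Theorem~\ref{thm_low}, finding these better equilibria requires exponentially many utility queries.

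\subsection{A memoryless rule for marginal contribution utilities}

We now take the protocol of ABRA. In each step, one agent is chosen uniformly at random, computes the utilities $U_i(\cdot,a_{-i})$ of its actions, and revises its action. Nothing is remembered between steps.

\begin{theorem}\label{thm_memoryless}
Consider marginal contribution utilities. Let $\eta\in[0,\eta_m]$ and
\[
r:=\min\big\{(\sqrt{1-\eta}+z)^2,\ 1+\tfrac1m\big\}.
\]
Suppose each revising agent uses the $(r,1)$-threshold response. Then each revision earns, in expectation, at least $1-\eta$ times the best response utility. Moreover, from any initial profile,
\[
\Wbar\ge\frac{r}{1+r}-\frac nT.
\]
In particular, every stationary distribution has expected objective at least $r/(1+r)$.
\end{theorem}
\vspace{2mm}

Here $r/(1+r)>\frac12$ whenever $\eta>0$, and it equals $\frac12+\frac z2+O(\eta)$ as $\eta\to0$. Like ABRA, the rule plays only within a neighbourhood of the best response: it never picks an action with utility below $(1-\eta)u^*/r$. The difference is that the neighbourhood is multiplicative and the probabilities in it are not uniform. The theorem bounds the worst stationary expected objective, which is the metric simulated in \cite{abra}. The bound takes effect after $O(n/\epsilon)$ revisions, however slowly the chain mixes.

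\section{Numerical illustration}

Table~\ref{tab} evaluates the formulas above; no simulation is involved. The first row is the guarantee given by the usual analysis of $\eta$-regret, and the last row is that of Theorem~\ref{thm_exist}.

\begin{table}[h]
\centering
\caption{Guaranteed fraction of the optimum}\label{tab}
\begin{tabular}{l|ccc|cc}
$\eta$ & $0.001$ & $0.01$ & $0.05$ & $\eta_m$ & $\rho_m(\eta_m)$\\ \hline
$\frac{1-\eta}{2-\eta}$ & 0.4997 & 0.4975 & 0.4872 & & \\
$\rho_{10}$ & 0.5050 & 0.5144 & 0.5259 & 0.053 & 0.5263\\
$\rho_5$ & 0.5077 & 0.5231 & 0.5463 & 0.082 & 0.5556\\
$\rho_3$ & 0.5111 & 0.5341 & 0.5727 & 0.103 & 0.6000\\
$\rho_2$ & 0.5158 & 0.5500 & 0.6118 & 0.111 & 0.6667\\
best $\eta$-NE & 0.5158 & 0.5500 & 0.6118 & &
\end{tabular}
\end{table}

The hard games show where the square root comes from. Each agent has one attractive action and $m-1$ others that pay a fraction $z$ less, one of which is optimal. Playing each of these with probability $z$ costs the agent a fraction $(m-1)z^2=\eta$ of its utility. The benefit to the system is of first order in $z$.

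\section{Conclusions}

We have determined how much of the optimum can be bought with regret in valid utility games, when the agents learn from utilities in subexponential time. The gain over one half grows as the square root of the tolerance and stops at $1/(4m-2)$. The hard games do not have marginal contribution utilities, so we do not claim that $\rho_m$ or Theorem~\ref{thm_memoryless} is optimal for that subclass. We also leave open the corresponding trade-off in other smooth games.

\section*{APPENDIX}

\noindent\textbf{Proof of Lemma \ref{lem_static}:} The case $u=0$ is trivial, so scale to $u^*=1$. By construction, $(r-p_b)u_b\le\tau$ for every $b$, and $\tau/c\ge1-\eta$. It therefore suffices to show that $p\cdot u\ge\tau/c$.

First suppose $\tau=c(1-\eta)$. An action with $u_b<1$ and $p_b>0$ has $\tau<r$, and
\begin{align*}
(1-u_b)p_b&=r+\tau-ru_b-\tau/u_b\\
&\le(\sqrt r-\sqrt\tau)^2\le z^2
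\end{align*}
by \eqref{eq_rc}. There are at most $m-1$ such actions. Hence $p\cdot u\ge1-(m-1)z^2=1-\eta=\tau/c$.

Otherwise, continuity gives $\sum_b(r-\tau/u_b)_+=1$. Then $p_b<r$ and $p_bu_b=\tau p_b/(r-p_b)$ for every $b$. The function $x/(r-x)$ is convex on $[0,r)$, so Jensen's inequality gives $p\cdot u\ge\tau/(r-1/m)\ge\tau/c$. \eop

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm_up}:} Regret is non-increasing in $\eta$, and $\rho_m$ is constant beyond $\eta_m$. So we may assume $\eta\le\eta_m\le\frac19$. Fix an agent. Note that $\gamma m\le\frac12$, that $\frac12\le K\le1$, and that $\sum_b(\nu_b(p)+\lambda_b)=1$.

\textit{Step 2 is well defined.} Fix $p\in\Delta$. Apply Lemma~\ref{lem_static} with $r=1$ to the vector $u_b=1/(K+\lambda_b)$, and call the response $p'$. Multiply the two inequalities in \eqref{eq_static} by $\nu_b(p)$ and $\lambda_b$ respectively, and sum over $b$. This gives
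\[
\sum_b u_b\big[(1-\eta)\nu_b(p)+\lambda_b-(K+\lambda_b)p'_b\big]\le0,
\]
which says that $\sum_bq_b(p)\le1$. So the right side of \eqref{eq_fixed} is an affine map of $\Delta$ into itself, and it has a fixed point $p$. Writing $q_b=q_b(p)$ and $\nu_b=\nu_b(p)$, we get
\begin{equation}\label{eq_pbounds}
p_b\ge\gamma,\qquad p_b\ge(1-\gamma m)q_b\ge\tfrac29(\nu_b+\lambda_b).
\end{equation}
The last step uses $1-\eta\ge\frac89$ and $K+\lambda_b\le2$.

\textit{One round.} Index the $N=m^m+m$ tests by $j$. Let $\omega_j$ be the weight of test $j$, and $h_j$ its value at $(p,\hat u)$. Condition on the past and on the current actions of the other agents, and put $u_b=U_i(b,a_{-i})$. Then $\E\hat u=u$ and $\E\hat u_b^2\le1/p_b$. The tests are linear in their second argument, so
\begin{align*}
\E\sum_j\omega_jh_j&=\sum_b(K+\lambda_b)(q_b-p_b)u_b\\
&\le\gamma m\sum_b(K+\lambda_b)q_b\le\gamma m.
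\end{align*}
Each $h_j$ is a difference of two non-negative terms, the second of which is at most $p\cdot\hat u=\pi\le1$. With Jensen's inequality, this gives
\[
f_\phi(p,\hat u)^2\le1+\sum_bp_b\hat u_{\phi(b)}^2,\qquad g_b(p,\hat u)^2\le1+\hat u_b^2.
\]
By \eqref{eq_pbounds}, it follows that
\[
\E\sum_j\omega_jh_j^2\le1+\sum_b\frac{\nu_b+\lambda_b}{p_b}\le1+\frac{9m}2\le5m.
\]
Also $\gamma h_j\le\gamma\max_b\hat u_b\le1$.

\textit{All rounds.} Let $Z_t=\sum_j\exp(\gamma\sum_{s<t}h_j(s))$. Since $e^x\le1+x+x^2$ for $x\le1$,
\[
\E\ln\frac{Z_{t+1}}{Z_t}\le\E\sum_j\omega_j(\gamma h_j+\gamma^2h_j^2)\le6\gamma^2m.
\]
We have $\ln Z_1=\ln N\le m\ln(2m)$, and $\ln Z_{T+1}\ge\gamma\sum_th_j(t)$ for every $j$. Hence
\begin{equation}\label{eq_tests}
\frac1T\sum_t\E\,h_j(t)\le\frac{m\ln(2m)}{\gamma T}+6\gamma m\le\xi_T.
\end{equation}

Given the past, $a_i(t)$ has law $p$ and is independent of $a_{-i}(t)$. So for the test $f_\phi$, the left side of \eqref{eq_tests} equals $\Reg_i^\eta(\phi)$. This proves the regret bound, with no assumption on the rules of the other agents. For the test $g_{o_i}$, the left side is the time average of
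\[
\E\big[\one[a_i\ne o_i]\,U_i(o_i,a_{-i})-c\,U_i(a)\big].
\]
Sum over $i$ and use \eqref{eq_vetta} and \eqref{eq_valid} to get $1\le(1+c)\Wbar+n\xi_T$. The bound on $\Wbar$ follows. \eop

\vspace{2mm}
\noindent\textbf{The hard games.} We hide a random optimal profile, following the method of \cite{fmv}. The new point is that the freedom in \eqref{eq_valid} lets us hide it in the utilities while $W$ still depends on it.

Fix $k\in\{m-1,m\}$, $L\ge1$, $\delta\in(0,\frac1{12}]$ and $n\ge L/\delta$. The last $k$ actions of each agent are \textit{candidates}, with weight $w=1$. If $k=m-1$, action $1$ has weight $w=L$. If $k=m$, we take $L=1$. Let $O$ contain one candidate of each agent. For any set $S$ of actions, define
\begin{gather*}
R=\frac1n\sum_{e\in S}w(e),\qquad Y=\frac{|S\cap O|}n,\qquad X=R-Y,\\
D=1+\max\{X,\delta\},\qquad W(S)=\frac RD+4\delta\,\one[S\ne\varnothing].
\end{gather*}
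Let $C$ be the number of candidates in $S$, divided by $n$. Call a partial profile \textit{balanced} if $|Y-C/k|\le\delta$, and put $\hat D=1+R-C/k-\delta$. For an agent $i$ participating in a partial profile $a$, define
\[
U_i(a)=\begin{cases}
W(a)&\text{if }|a|=1,\\
w(a_i)/(n\hat D)&\text{if }|a|\ge2\text{ and $a$ is balanced},\\
w(a_i)/(nD)&\text{otherwise}.
\end{cases}
\]
Let $V$ be the maximum of $W$ over profiles. By symmetry, $V$ does not depend on $O$. Also $V\ge W(O)=\frac1{1+\delta}+4\delta\ge1$. The game $\Gamma_O$ is obtained by dividing $W$ and all utilities by $V$.

\begin{lemma}\label{lem_valid}
$\Gamma_O$ is a valid utility game. Its utilities at a balanced partial profile are given by a formula that does not involve $O$.
\end{lemma}

\noindent\textbf{Proof:} We work before division by $V$. Write $R/D=\Phi(X,Y)$, where
\[
\Phi(X,Y)=\frac{X+Y}{1+\max\{X,\delta\}},\qquad X\ge0,\ 0\le Y\le1.
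\]
The derivative of $\Phi$ in $Y$ is $1/(1+\max\{X,\delta\})$. Its right derivative in $X$ is $1/(1+\delta)$ for $X<\delta$, and $(1-Y)/(1+X)^2$ for $X\ge\delta$. Both are non-negative and non-increasing in each variable. Adding a given action raises one of $X,Y$ by a fixed amount, so $R/D$ is non-decreasing and submodular. The same is true of $\one[S\ne\varnothing]$, and hence of $W$.

If $|a|=1$, then \eqref{eq_valid} holds with equality. Moreover $X\le L/n\le\delta$, so $W(a)$ does not depend on $O$.

Now let $|a|\ge2$. If $a$ is balanced, then $1+X-2\delta\le\hat D\le1+X$, and so
\begin{equation}\label{eq_Dhat}
D-3\delta\le\hat D\le D.
\end{equation}
Removing $a_i$ does not increase $D$. Therefore, whether or not $a$ is balanced,
\[
W(a)-W(a_{-i})\le\frac{w(a_i)}{nD}\le U_i(a).
\]
Since $D\ge1$, $R\le D$ and $\delta\le\frac1{12}$, we also have
\[
\sum_iU_i(a)\le\frac{R}{D-3\delta}\le\frac{R/D}{1-3\delta}\le\frac RD+4\delta=W(a).
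\]
Finally, $w$ and $\hat D$ do not involve $O$. \eop

\begin{lemma}\label{lem_gap}
For a profile $a$ of $\Gamma_O$, let
\[
G(a)=\sum_i\big[(1-\eta)U_i(1,a_{-i})-U_i(a)\big].
\]
Consider either of the following cases.
\begin{enumerate}
\item[(a)] $k=m$ and $c=1-1/m$.
\item[(b)] $k=m-1$, $0<\eta<1$, $z=\sqrt{\eta/k}\le1/k$, $L=1/(1-z)$ and $c=(1-z)^2/(1-\eta)$.
\end{enumerate}
Then there are constants $\ell,B\ge0$, depending only on $m$ and $\eta$, such that every balanced profile satisfies
\begin{equation}\label{eq_gap}
(1+c)W(a)\le1+\ell\,G(a)+B\delta.
\end{equation}
In case (a), $\ell=0$.
\end{lemma}

\noindent\textbf{Proof:} Since $V\ge1$, it suffices to prove \eqref{eq_gap} before division by $V$.

In case (a), $R=C=1$ and $X\ge1-1/m-\delta$. Hence
\[
W(a)\le\frac1{1+c-\delta}+4\delta\le\frac1{1+c}+5\delta,
\]
and $B=10$ works.

In case (b), put $M=(1-z)/(kz)$ and $\ell=M-c$. Using $\eta=kz^2$, we find
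\[
ML=M+\frac1k=\frac1{kz},\qquad \ell(1-\eta)L=\frac1{kz}-1.
\]
In particular $\ell\ge0$. A full profile has $R=L(1-C)+C$, and therefore
\[
MR+C/k=ML=1+\ell(1-\eta)L.
\]
Balance gives $C/k\ge Y-\delta$, so
\[
(1+M)R\le1+X+\delta+\ell(1-\eta)L.
\]
Dividing by $D\ge1+X$, we get
\begin{equation}\label{eq_mid}
(1+M)(W(a)-4\delta)\le1+\delta+\ell(1-\eta)\frac LD.
\end{equation}
When one agent switches to action $1$, the quantity $D$ rises by at most $L/n\le\delta$. By \eqref{eq_Dhat}, whether or not the new profile is balanced, $U_i(1,a_{-i})\ge L/(n(D+\delta))$. Summing over $i$ and using \eqref{eq_valid},
\[
G(a)\ge(1-\eta)\frac LD-L\delta-W(a).
\]
Substituting this in \eqref{eq_mid} yields \eqref{eq_gap} with $B=5+4M+\ell L$. \eop

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm_low}:} First let $\eta>0$. Use case (a) of Lemma~\ref{lem_gap} if $\eta\ge\eta_m$. Otherwise use case (b), which applies because $z<1/m$. In both cases $c\le1$ and $1/(1+c)=\rho_m(\eta)$. Choose $\delta\le\frac1{12}$ with $B\delta\le\epsilon/3$, and put
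\[
\kappa=\min\Big\{\delta^2,\ \frac{\epsilon}{3(1+\ell)}\Big\}.
\]

Choose the members of $O$ independently and uniformly among each agent's candidates. For a fixed partial profile, $nY$ is a sum of $nC\le n$ independent Bernoulli variables of mean $1/k$. By Hoeffding's inequality, that partial profile is unbalanced with probability at most $2e^{-2\delta^2n}$.

Fix the random choices of the planner. Consider the \textit{reference run}, in which every query is answered by the formula of Lemma~\ref{lem_valid}. Its queries do not depend on $O$. By a union bound, all of them are balanced except with probability at most $2e^{-\delta^2n}$. When they are all balanced, induction on the queries shows that the run on $\Gamma_O$ equals the reference run. Every played profile then satisfies \eqref{eq_gap}.

On the remaining event, we use $(1+c)W-\ell G\le2+\ell$, which holds because $W\le1$ and $G\ge-1$. Average over time, the planner's randomness and $O$. It follows that for some $O$,
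\[
(1+c)\Wbar\le1+\ell\sum_i\Reg_i^\eta(1)+B\delta+2(2+\ell)e^{-\delta^2n}.
\]
For large $n$, the right side is at most $1+\epsilon$. This proves the claim. In case (a) we have $\ell=0$, so the assumption on regret is not used.

For $\eta=0$, choose $\eta'>0$ with $\rho_m(\eta')\le\frac12+\frac\epsilon2$. Since $\Reg_i^{\eta'}\le\Reg_i^0$, the result for $\eta'$ and $\epsilon/2$ applies. \eop

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm_exist}:} Put $\tau=(1-\sqrt\eta)^2$ and $c=\tau/(1-\eta)$, so that $1/(1+c)=(1+\sqrt\eta)/2$. For a utility vector $u\ge0$ of agent $i$, let $P_i(u)$ be the set of mixed strategies $p$ with
\[
(1-\eta)\max_bu_b\le p\cdot u,\qquad(1-p_{o_i})u_{o_i}\le c\;p\cdot u.
\]
This set is convex, and $P_i$ has a closed graph.

To see that it is non-empty, note that the case $u=0$ is trivial, and otherwise scale to $\max_bu_b=1$. Give $o_i$ probability $(1-\tau/u_{o_i})_+$, and add the rest to a best response. As in Lemma~\ref{lem_static}, $1-p\cdot u\le(1-\sqrt\tau)^2=\eta$. Consequently $(1-p_{o_i})u_{o_i}\le\tau\le c\;p\cdot u$.

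Kakutani's fixed point theorem now gives a mixed profile $x$ with $x_i\in P_i(U_i(\cdot,x_{-i}))$ for all $i$, where utilities are extended by expectation. This is an $\eta$-NE. By independence,
\[
\E\big[\one[a_i\ne o_i]\,U_i(o_i,a_{-i})\big]\le c\;\E\,U_i(a).
\]
Then \eqref{eq_vetta} and \eqref{eq_valid} give $1\le(1+c)\E W$.

For the converse with $\eta>0$, use case (b) of Lemma~\ref{lem_gap} with $m=2$ and $k=1$. Then $z=\sqrt\eta$, and $c$ is as above. Every profile is balanced, because $Y=C$. Any distribution with $\E G\le0$ thus has $(1+c)\E W\le1+B\delta$, and $\delta$ can be taken arbitrarily small. For $\eta=0$, apply this with a small positive tolerance. \eop

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm_memoryless}:} By \eqref{eq_crange}, $\sqrt{1-\eta}\ge1-z$, so $r\ge1$. The pair $(r,1)$ satisfies \eqref{eq_rc}, and Lemma~\ref{lem_static} gives the claim about each revision.

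Define the shares
\[
s_i=W(o_1,\dots,o_i)-W(o_1,\dots,o_{i-1}),
\]
which are non-negative and sum to $1$. For a profile $a$, put
\begin{gather*}
I=\{i:a_i=o_i\},\qquad H(a)=\sum_{i\in I}s_i,\\
y_i=U_i(o_i,a_{-i}),\qquad v_i=\min\{s_i,y_i\}.
\end{gather*}
We will bound the drift of $\Psi:=W+H$, which takes values in $[0,2]$.

First add $o_1,\dots,o_n$ to $a$ in order. The increment due to $o_i$ is zero if $i\in I$. Otherwise, submodularity bounds it by both $s_i$ and $y_i$. Hence
\begin{equation}\label{eq_m1}
1-W(a)\le\sum_{i\notin I}v_i.
\end{equation}
Next build $a$ from the empty set. Begin with the agents in $J=\{i\in I:s_i\ge y_i\}$, in increasing order, and then add the others. The increment of agent $i$ is at least $s_i$ if $i\in J$, and at least $U_i(a)$ otherwise. For $i\in I$ we have $U_i(a)=y_i$ and $\max\{s_i,y_i\}=y_i+s_i-v_i$. Hence
\begin{equation}\label{eq_m2}
W(a)\ge\sum_iU_i(a)+H(a)-\sum_{i\in I}v_i.
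\end{equation}
Since $r\ge1$, inequalities \eqref{eq_m1} and \eqref{eq_m2} give
\begin{equation}\label{eq_m3}
r-(1+r)W(a)\le r\sum_iv_i-\sum_iU_i(a)-H(a).
\end{equation}

Let $p^i$ be the threshold response of agent $i$ at $a$, and let $S_i$ be its expected utility. Lemma~\ref{lem_static} gives $S_i\ge(r-p^i_{o_i})y_i$, and therefore $S_i+p^i_{o_i}s_i\ge rv_i$. With marginal contribution utilities, a revision changes $W$ by exactly the change in the revising agent's utility. So the next profile $a'$ satisfies
\begin{align*}
&n\,\E[\Psi(a')-\Psi(a)\mid a]\\
&\quad=\sum_i\big(S_i+p^i_{o_i}s_i\big)-\sum_iU_i(a)-H(a)\\
&\quad\ge r-(1+r)W(a),
\end{align*}
where the last step uses \eqref{eq_m3}. Summing over $T$ steps gives $r-(1+r)\Wbar\le2n/T$, which proves the bound since $1+r\ge2$. For a stationary distribution, start from it and let $T\to\infty$. \eop

\end{document}
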